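# The Sketched $G$-Bispectrum: Selectivity without Loss on Singular Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The $G$-Bispectrum of a signal on a finite group $G$ collects its cubic translation invariants in $|G|^2$ coefficients. The selective $G$-Bispectrum keeps only a few of them. However, its completeness is known only for particular groups, and only for signals whose Fourier coefficients are all invertible. We introduce the *sketched $G$-Bispectrum*, which consists of $2|G|$ fixed linear combinations of bispectral coefficients, computed from $r$ random filters with $2r$ convolutions. For commutative groups, dihedral groups, and all groups with a commutative subgroup of bounded index, we prove that polylogarithmically many filters make the sketch *lossless*: two arbitrary signals have the same sketch if and only if they have the same $G$-Bispectrum. The whole separating power of the $G$-Bispectrum is thus available in near-linear time. For every finite group, we prove that $31$ filters determine every signal with invertible Fourier coefficients, and that $\mathcal O(\sqrt{|G|})$ filters are lossless. As an application, $60$ filters determine every image of a given size up to translation.

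## 1 Introduction

The label of a signal often does not depend on its position or orientation. A network that exploits this needs a layer that forgets the action of a group $G$, and as little else as possible. Cubic invariants are a natural choice. They are smooth, their degree does not grow with $G$, and they retain the phase information that the power spectrum discards.

**The selective $G$-Bispectrum.** Kakarala [1] proved that the $G$-Bispectrum determines a signal up to translation when the signal is *nonsingular*, meaning that all its Fourier coefficients are invertible. Its size, $|G|^2$, is the main obstacle to its use. Mataigne, Mathe, Sanborn, Hillar and Miolane [2] proposed to keep a small subset of the coefficients, chosen from the Kronecker table of $G$. They gave inversion procedures for commutative, dihedral and octahedral groups. The construction has since been implemented for further domains [3].

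**Limitations of selection.** Two questions remain. The first is whether a complete invariant of this cost exists for every finite group. The second concerns the nonsingularity assumption. Inversion in [2] passes from one Fourier coefficient to the next, and a single zero breaks the chain. Such zeros have probability zero in a continuous model, but they are forced by structure: band-pass signals, signals with a symmetry, and signals lifted from a homogeneous space are all singular. The full $G$-Bispectrum still distinguishes many of these signals. The relevant coefficients, however, now depend on the signal, whereas a layer must be fixed in advance.

We call a function of the $G$-Bispectrum *lossless* if it distinguishes every pair of signals that the $G$-Bispectrum distinguishes. To our knowledge, no lossless linear function of it with subquadratic cost was known, even for cyclic groups.

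**Contributions.** We replace the selection of coefficients by structured linear combinations of them. The output always has $2|G|$ entries, and one random draw of the filters works for all signals at once.

- If $G$ has a commutative subgroup of bounded index, the sketch is lossless with polylogarithmically many filters (Theorem 4.2). This is our main result, and it covers all the groups treated in [2]. By contrast, a lossless selection on a cyclic group needs $\Omega(|G|^2)$ coefficients.
- For every finite group, $31$ filters give a complete invariant of nonsingular signals. With $60$ filters, almost a tenth of the spectrum may be missing (Theorem 4.3).
- For every finite group, $\mathcal O(\sqrt{|G|})$ filters are lossless (Theorem 4.4).
- Every finite image, without exception, is determined up to translation by cubic invariants computed with a constant number of FFTs (Corollary 5.1).

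## 2 Background: $G$-Triple Correlation and $G$-Bispectrum

Throughout, $G$ is a finite group of order $n\ge2$, and a signal is a function $\Theta:G\to\mathbb R$. The group acts on $V=\mathbb C^G$ by translation, $(g\cdot u)(h)=u(g^{-1}h)$.

**The $G$-Triple Correlation and the $G$-Bispectrum.**

**Definition 2.1.** The $G$-Triple Correlation of $\Theta$ is
$$T(\Theta)_{g_1,g_2}=\sum_{g\in G}\Theta(g)\Theta(gg_1)\Theta(gg_2).$$
The $G$-Bispectrum $\beta(\Theta)$ is its Fourier transform on $G\times G$.

We write $\mathcal F(\Theta)_\rho$ for the Fourier coefficient at an irrep $\rho$, of dimension $d_\rho$. On the cyclic group $C_n$, one has $\beta(\Theta)_{i,j}=\mathcal F(\Theta)_i\mathcal F(\Theta)_j\overline{\mathcal F(\Theta)_{i+j}}$.

**The trilinear form.** Let $X_\Theta$ be the matrix $[\Theta(gh)]_{g,h\in G}$, so that
$$(X_\Theta u)(g)=\Theta^\top(g\cdot u),\qquad (X_\Theta(h\cdot u))(g)=(X_\Theta u)(gh).\tag{1}$$
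Up to reindexing, multiplication by $X_\Theta$ or $X_\Theta^\top$ is a $G$-convolution. Define
$$\tau_\Theta(u,v,w)=\sum_{g\in G}(X_\Theta u)(g)\,(X_\Theta v)(g)\,(X_\Theta w)(g).$$
This is a symmetric $G$-invariant trilinear form on $V$. Its coefficient at $(h_0,h_1,h_2)$ is $T(\Theta)_{h_0^{-1}h_1,\,h_0^{-1}h_2}$. Hence $\tau_\Theta$ and $\beta(\Theta)$ determine each other linearly.

**Complete invariants.** The *spectral rank* of $\Theta$ is
$$\operatorname{rk}\Theta=\operatorname{rank}X_\Theta=\sum_\rho d_\rho\operatorname{rank}\mathcal F(\Theta)_\rho .$$
A signal is nonsingular exactly when $\operatorname{rk}\Theta=n$. In the proofs, we also use $X_\Theta$, $\tau_\Theta$ and $\operatorname{rk}\Theta$ for complex-valued $\Theta$, with the same formulas.

**Theorem 2.2** ([1]). *Two nonsingular signals have the same $G$-Bispectrum if and only if they are translates of each other.*

## 3 Method: The Sketched $G$-Bispectrum

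**Slices.** Given a filter $\phi\in\mathbb R^G$, we convolve, square entrywise, and correlate with the signal:
$$S_\phi(\Theta)=X_\Theta^\top\big((X_\Theta\phi)^2\big)=\tau_\Theta(\phi,\phi,\cdot)\in\mathbb R^n.$$
This *slice* is a linear function of $\beta(\Theta)$, and it requires no Clebsch–Gordan matrices. Correlating a quadratic function of a signal with the signal is a known device. Kondor's skew spectrum [4] recovers $\beta(\Theta)$ from $n$ such correlations, and filtered versions are used in cosmology [5]. Our question is how few of them suffice.

> **Algorithm 1: Sketched $G$-Bispectrum on any finite group**
>
> **Fixed parameters:** filters $\phi_1,\dots,\phi_r\in\mathbb R^G$ and a vector $\psi\in\mathbb R^{(r+2)n-1}$.
>
> **Input:** a signal $\Theta$.
>
> 1. Compute $S(\Theta)=(S_{\phi_1}(\Theta),\dots,S_{\phi_r}(\Theta))\in\mathbb R^{rn}$.
> 2. Return $\beta_r(\Theta)=H\,S(\Theta)$, where $H=[\psi_{i+j-1}]$ is the $2n\times rn$ Hankel matrix of $\psi$.

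We call the parameters *generic* if their entries are jointly algebraically independent over $\mathbb Q$. Independent Gaussian entries are generic with probability one. We assume generic parameters throughout. The signals are arbitrary and may be chosen after seeing the parameters.

**Proposition 3.1.** *For all signals, $\beta_r(\Theta)=\beta_r(\Theta')$ if and only if $S(\Theta)=S(\Theta')$. For signals supported on a fixed set of $D$ points, the first $2D$ rows of $H$ suffice.*

**Cost.** Algorithm 1 uses $2r$ $G$-convolutions and $\mathcal O(rn\log(rn))$ further operations. Suppose $G$ has a commutative subgroup $A$ of index $m$. Then $X_\Theta$ is an $m\times m$ array of $A$-convolutions, so a $G$-convolution costs $\mathcal O_m(n\log n)$. For any finite group, a $G$-convolution costs $\mathcal O(n^{\omega/2+\varepsilon})$ by Umans' algorithm [6], where $\omega$ is the exponent of matrix multiplication.

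The next proposition shows that the output size is optimal within a factor of two. It also shows why we combine coefficients instead of selecting them.

**Proposition 3.2.**

1. *A continuous lossless map has at least $n$ real outputs.*
2. *On $C_n$, a lossless selection of bispectral coefficients has at least $(n^2-9n)/216$ elements.*
3. *Let $p\ge3$ be prime and let $G$ be the affine group of $\mathbb F_p$, of order $p(p-1)$. A selection of matrix coefficients $\beta_{\rho_1,\rho_2}$ that is complete on nonsingular signals contains at least $(p-1)^4$ scalars.*

Both propositions are proved in Appendix B.

## 4 Theory: Completeness of the Sketched $G$-Bispectrum

**Known Theorems.** The closest earlier result is the following.

**Theorem 4.1** ([2]). *A nonsingular signal can be recovered up to translation from $n$ bispectral scalars on a commutative group, and from about $4n$ on a dihedral group. On the octahedral and full octahedral groups, $172$ and $334$ scalars suffice, respectively.*

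Other methods achieve a linear output size on all signals, at a higher cost. The dimension count of Dym and Gortler [7] shows that $2n+1$ generic evaluations $\tau_\Theta(u,v,w)$ are lossless. Max filtering [8] separates all orbits with $2n$ piecewise linear invariants. Both spend at least one convolution per output scalar. The cyclic sketch of Shafieasl and Phillips [9] needs only one convolution. Its guarantee is for algebraic signals with distinct differences, up to some additional symmetries.

**New Theorems.** We first remove every assumption on the signal for groups with a large commutative subgroup.

**Theorem 4.2.** *For each $m$ there is a constant $c_m$ with the following property. Suppose $G$ has a commutative subgroup of index $m$ and $r\ge c_m(\log n)^{2m+1}$. Then, for all signals $\Theta,\Theta'$,*
$$\beta_r(\Theta)=\beta_r(\Theta')\iff\beta(\Theta)=\beta(\Theta').$$

The proof is in Appendix C. The total cost is $\mathcal O(n\log^4n)$ on commutative groups and $\mathcal O(n\log^6n)$ on dihedral groups. The theorem also covers the symmetry groups of periodic pixel and voxel grids, such as $C_N^2\rtimes D_4$ and $C_N^3\rtimes O$.

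We next turn to arbitrary finite groups. When most of the spectrum is present, a constant number of filters suffices.

**Theorem 4.3.** *Let $G$ be any finite group and let $\operatorname{rk}\Theta>(\frac45+\frac6r)\,n$. Every signal $\Theta'$ with $\beta_r(\Theta')=\beta_r(\Theta)$ is a translate of $\Theta$. In particular, $\beta_{31}$ determines every nonsingular signal up to translation.*

The proof is in Appendix D. Finally, with no assumption on the group or the signal, we obtain a lossless sketch of cost $\mathcal O(n^{(1+\omega)/2+\varepsilon})$, and hence $\mathcal O(n^{1.69})$.

**Theorem 4.4.** *For any finite group and any $r\ge10\sqrt n$, the sketch $\beta_r$ is lossless.*

The proof is in Appendix E.

**Idea of the proofs.** Put $\Delta=\tau_{\Theta'}-\tau_\Theta$. The slices agree exactly when
$$\Delta(\phi_\ell,\phi_\ell,\cdot)=0\qquad(\ell=1,\dots,r).\tag{2}$$
These are $rn$ equations, and the pair of signals has $2n$ parameters. This count alone proves nothing, because the $n$ equations of one slice can be highly dependent. What it does show is that most of the matrices $\Delta(\phi_\ell,\cdot,\cdot)$ have low rank.

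For Theorem 4.2, we prove that this low rank cannot come from cancellation: in a Fourier basis, the nonzero entries lie in few rows and columns. To do so, we differentiate the signals with respect to the filters. We then eliminate the unknown derivatives by entrywise multiplication with matrices of bounded rank. Iterating shrinks the support of $\Delta$ until nothing is left.

## 5 Consequences for Invariant Layers

**Comparison.** Table 1 lists the cubic invariant layers discussed above.

| Layer | Output size | Transforms or convolutions | Groups | Guarantee |
|---|---|---|---|---|
| Full $G$-Bispectrum, via [4] | $n^2$ | $\mathcal O(n)$ | all | lossless |
| Generic evaluations [7] | $2n+1$ | $\mathcal O(n)$ | all | lossless |
| Selective [2] | $\mathcal O(n)$ | $1$ | as in Theorem 4.1 | nonsingular signals |
| Sketched, Theorem 4.2 | $2n$ | $\mathcal O_m(\log^{2m+1}n)$ | commutative subgroup of index $m$ | lossless |
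| Sketched, Theorem 4.3 | $2n$ | $\mathcal O(1)$ | all | nonsingular signals |
| Sketched, Theorem 4.4 | $2n$ | $\mathcal O(\sqrt n)$ | all | lossless |

*Table 1: Output size, cost and guarantee of cubic invariant layers.*

**Images.** Yellott and Iverson [10] showed that the full triple correlation determines every image of bounded support up to translation. For discrete images, a constant number of slices does the same.

**Corollary 5.1.** *Fix $d$. There are $2N^d$ cubic forms on the real images supported in $\{0,\dots,N-1\}^d$ that agree on two images exactly when the images are translates in $\mathbb Z^d$. They can be evaluated in $\mathcal O_d(N^d\log N)$ operations.*

*Proof.* Pad the images with zeros to $G=C_M^d$, where $M=10dN$. The Fourier transform of a nonzero image evaluates a nonzero polynomial, of degree less than $N$ in each variable, on a grid of side $M$. By induction on $d$, at least $(M-N+1)^d>\frac9{10}M^d$ of these values are nonzero.

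Apply Theorem 4.3 with $r=60$, and Proposition 3.1 with $D=N^d$. Two images with equal outputs are then both zero, or differ by a cyclic shift. Under that shift, the displacements of the nonzero pixels lie in $(-N,N)^d$ and are congruent modulo $M$. They are therefore equal, and the shift is a translation in $\mathbb Z^d$. The converse holds by invariance. ∎

## 6 Conclusion and Future Works

On the groups for which the selective $G$-Bispectrum was designed, near-linear cost requires no loss of separating power, even on singular signals. On every finite group, Kakarala's completeness theorem holds with a constant number of convolutions.

These results concern uniqueness in exact arithmetic. We give neither a stability bound nor an efficient inversion algorithm, and the constant $c_m$ from our proof is large. We also do not know whether polylogarithmically many filters are lossless on every finite group.

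## Appendix A. Background on derivations and invariant subspaces

For a subfield $F\subset\mathbb C$, let $\operatorname{Der}(F)$ be the complex vector space of derivations $\mathbb C\to\mathbb C$ that vanish on $F$. Derivations act entrywise on vectors and matrices. The *deficiency* of $v\in\mathbb C^N$ over $F$ is
$$\operatorname{def}(v\mid F)=N-\operatorname{trdeg}_F F(v).$$
It can only increase when $F$ grows. The following facts are standard.

**Lemma A.1.**

- (a) *The set $\{\partial v:\partial\in\operatorname{Der}(F)\}$ is a subspace of codimension $\operatorname{def}(v\mid F)$.*
- (b) *If $M$ has entries in $F$ and $Mv=0$, then $\operatorname{rank}M\le\operatorname{def}(v\mid F)$.*
- (c) *If the entries of $v_1,\dots,v_r$ are algebraically independent over $\mathbb Q$, then*
$$\sum_\ell\operatorname{def}(v_\ell\mid F)\le\sum_\ell\operatorname{def}\big(v_\ell\mid F(v_1,\dots,v_{\ell-1})\big)\le\operatorname{trdeg}_{\mathbb Q}F.$$
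- (d) *For every matrix $M$ and derivation $\partial$, $\operatorname{rank}\partial M\le2\operatorname{rank}M$.*

*Proof.* In characteristic zero, a derivation $F(v)\to\mathbb C$ over $F$ is freely determined by its values on a transcendence basis, and it extends to $\mathbb C$. Choosing the basis among the entries of $v$ gives (a). For (b), note that $M\partial v=0$ and use (a).

The middle sum in (c) is the deficiency over $F$ of the concatenated vector, of length $N$, say. That vector generates a field of transcendence degree at least $N-\operatorname{trdeg}_{\mathbb Q}F$ over $F$. For (d), apply the product rule to a rank factorization of $M$. ∎

**Lemma A.2.** *Every $\Theta\in\mathbb C^G$ satisfies $\operatorname{trdeg}_{\mathbb Q}\mathbb Q(\Theta)\le2\operatorname{rk}\Theta$.*

*Proof.* Realize the irreps over $\overline{\mathbb Q}$. A Fourier coefficient of rank $e$ is a product of two matrices with $d_\rho e$ entries each. Now sum over $\rho$ and use Fourier inversion. ∎

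The next lemma applies Kempf's principle that instability respects symmetry [11]. Similar statements underlie the Galois descent of slice rank in [12, 13]. We give a direct proof of the version we need.

**Lemma A.3.** *Let a finite group act unitarily on $V_1,V_2,V_3$, and let $\Gamma$ be an invariant trilinear form. Suppose $\Gamma$ vanishes on $T_1\times T_2\times T_3$, where $T_i\subset V_i$ is a subspace of codimension $\kappa_i$. Then $\Gamma$ vanishes on $W_1\times W_2\times W_3$ for some invariant subspaces with $\operatorname{codim}W_i\le3\kappa_i$. If the three pairs $(V_i,T_i)$ coincide, the $W_i$ can be taken equal.*

*Proof.* We may write $\Gamma(u,v,w)=\langle u\otimes v\otimes w,\gamma\rangle$ with $\gamma$ an invariant unit vector. Let $0<\varepsilon<1$, and let $P_i$ act as $1$ on $T_i$ and as $\varepsilon$ on $T_i^\perp$. Since $\gamma\perp T_1\otimes T_2\otimes T_3$,
$$\langle(P_1\otimes P_2\otimes P_3)\gamma,\gamma\rangle\le\varepsilon,\qquad P_i\preceq\mathrm{Id},\qquad\det P_i\ge\varepsilon^{\kappa_i}.\tag{3}$$

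Positive definite matrices form a complete CAT(0) space, with geodesics $t\mapsto P^{1/2}e^{tB}P^{1/2}$ for Hermitian $B$. In such a space, a finite family of points has a unique barycenter. The value of a continuous geodesically convex function at the barycenter is at most its average over the family [14]. Barycenters in a product are taken factorwise.

Along geodesics, the first expression in (3) and each $\langle P_iv,v\rangle$ are nonnegative combinations of exponentials, hence convex. The function $\log\det P_i$ is affine. Every conjugate of $(P_1,P_2,P_3)$ under the group satisfies (3). Hence so does the barycenter $(\bar P_1,\bar P_2,\bar P_3)$ of these conjugates, which is invariant by uniqueness.

Fix $0<\theta<1/3$ with $\kappa_i/\theta<3\kappa_i+1$ for all $i$. Let $Q_i$ be the spectral projection of $\bar P_i$ for the eigenvalues at least $\varepsilon^\theta$. It is invariant. By the last two inequalities in (3), its corank is at most $\kappa_i/\theta$, hence at most $3\kappa_i$. Since $\varepsilon^\theta Q_i\preceq\bar P_i$,
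$$\|(Q_1\otimes Q_2\otimes Q_3)\gamma\|^2\le\varepsilon^{1-3\theta}.$$
Let $\varepsilon\to0$ along a sequence on which the $Q_i$ converge, and take $W_i$ to be the ranges of the limits. Equal pairs $(V_i,T_i)$ give equal $W_i$. ∎

We combine this with a tangent space argument, familiar from the comparison of slice rank with geometric rank [15].

**Lemma A.4.** *Let $\Delta$ be a symmetric $G$-invariant trilinear form on $V$ with coefficients in $F$. Suppose $\Delta(\phi,\phi,\cdot)=0$, and put $\kappa=\operatorname{def}(\phi\mid F)$. Then $\operatorname{rank}\Delta(\phi,\cdot,\cdot)\le\kappa$. Moreover, $\Delta$ vanishes on $W\times W\times W$ for some invariant subspace $W$ of codimension at most $3\kappa$.*

*Proof.* The space $T=\{\partial\phi:\partial\in\operatorname{Der}(F)\}$ has codimension $\kappa$. Differentiating once gives $\Delta(\phi,T,\cdot)=0$, which proves the rank bound. Differentiating again gives
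$$\Delta(\partial'\phi,\partial\phi,\cdot)+\Delta(\phi,\partial'\partial\phi,\cdot)=0.$$
By symmetry, the second term vanishes on $T$. Hence $\Delta(T,T,T)=0$, and Lemma A.3 applies. ∎

## Appendix B. Output size and the limits of selection

*Proof of Proposition 3.1.* This is the usual generic projection argument (compare [7]), applied to a Hankel matrix. Suppose $v=S(\Theta)-S(\Theta')$ is nonzero and is annihilated by the first $2D$ rows of $H$. Since $S$ is homogeneous, we may rescale both signals so that one of their $2D$ entries equals $1$.

Let $F$ be generated by the filters and the two signals. Its transcendence degree is at most $rn+2D-1$, so genericity gives $\operatorname{def}(\psi\mid F)\le2D-1$. However, the $2D$ equations $\sum_j\psi_{i+j-1}v_j=0$ in $\psi$ have coefficients in $F$. They are in echelon form, hence independent. This contradicts Lemma A.1(b). Taking $D=n$ gives the first assertion. ∎

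*Proof of Proposition 3.2.* (1) By Theorem 2.2, a lossless map is injective on a small ball around the indicator function of the identity. Invariance of domain gives the bound.

(2) At least $n^2-9n$ pairs $(i,j)$ have $3i$, $3j$ and $3(i+j)$ all nonzero. For such a pair, let $\mathcal F(\Theta)$ be the indicator function of $E=\{\pm i,\pm j,\pm(i+j)\}$. The real signals $\Theta$ and $-\Theta$ have different bispectra. A lossless selection must therefore contain some $(u,v)$ with $u,v,u+v\in E$.

There are $6^3$ ways to match $u$, $v$ and $u+v$ with the six linear forms defining $E$. If the three matched forms agreed up to sign, we would have $3u=0$, which is excluded. So two of the forms determine $(i,j)$. Each $(u,v)$ therefore serves at most $216$ pairs.

(3) The group has one irrep $\rho$ of dimension $p-1$, which is real and faithful. All its other irreps have dimension one. Replace $\mathcal F(\Theta)_\rho$ by its negative, for a nonsingular $\Theta$. Every matrix coefficient other than $\beta_{\rho,\rho}$ contains this factor zero or two times, and is unchanged. The new signal is not a translate of $\Theta$, because the center of $G$ is trivial and so $-\mathrm{Id}\notin\rho(G)$. Hence $\beta_{\rho,\rho}$ must be selected, and it has $(p-1)^4$ entries. ∎

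## Appendix C. Losslessness: groups with a large commutative subgroup

We prove Theorem 4.2. By Proposition 3.1, it suffices to show that (2) forces $\Delta=0$.

### C.1 Fourier coordinates

Let $A\le G$ be commutative of index $m$, and put $q=2m$ and $L=\lfloor\log_2n\rfloor+1$. Choose an orthonormal basis $(e_i)_{i\in I}$ of $V$, with algebraic entries, such that $A$ acts on $e_i$ by a character $\chi_i$. Each character occurs $m$ times. By (1),
$$\tau_\Theta(e_i,e_j,e_k)=|A|\,\mathbf 1[\chi_i\chi_j\chi_k=1]\sum_{g}(X_\Theta e_i)(g)\,(X_\Theta e_j)(g)\,(X_\Theta e_k)(g),$$
where $g$ runs over $m$ representatives of $G/A$. We absorb constants and signs by taking cube roots. This gives vectors $x_i\in\mathbb C^q$ with
$$\Delta_{ijk}=\mathbf 1[\chi_i\chi_j\chi_k=1]\sum_{\sigma=1}^qx_i^\sigma x_j^\sigma x_k^\sigma.$$
Let $a^\ell\in\mathbb C^I$ be the coordinate vector of $\phi_\ell$. The change of basis is algebraic, so the entries of the $a^\ell$ are algebraically independent.

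We use the following terms.

- A triple $(i,j,k)$ is *active* if $\Delta_{ijk}\ne0$.
- In that case the *cell* $p=(j,k)$ is also called active, and $i$ is called a *color* of $p$. We write $\Delta_{ip}=\Delta_{ijk}$.
- A *line* is a row or a column of cells.

Put $R_p=(x_j^\sigma x_k^\sigma)_{\sigma}\in\mathbb C^q$. The matrix $M_\ell=\Delta(a^\ell,\cdot,\cdot)$ has entries
$$M_\ell(p)=\sum_{i\text{ a color of }p}a_i^\ell\;x_i^\top R_p.\tag{4}$$
For $C\subset I$ and $s\ge0$, let $F(C,s)$ be the field generated by the $x_i$ with $i\in C$ and by $a^1,\dots,a^s$. Lemma A.1(c) gives
$$\sum_s\operatorname{def}\big(a^s\mid F(C,s-1)\big)\le q|C|.\tag{5}$$

### C.2 Low rank forces small support

**Lemma C.1.** *Let $C,J,K\subset I$, and let $\Gamma$ be a tensor on $C\times J\times K$ supported on active triples. Suppose $\operatorname{rank}\Gamma(\zeta,\cdot,\cdot)\le\nu$ for all $\zeta$ in a subspace $T\subset\mathbb C^C$ of codimension at most $d$. Then there are a set $C'\subset C$ with $|C'|\le3md$ and at most $6m\nu$ lines with the following property. Whenever $\Gamma_{ip}\neq0$, either $i\in C'$ or $p$ lies on one of the lines.*

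*Proof.* Choose $\zeta_0\in T$ for which the rank is largest. Let $T_2$ and $T_3$ be the left and right kernels of $\Gamma(\zeta_0,\cdot,\cdot)$. Then $\Gamma(T,T_2,T_3)=0$, since otherwise a small perturbation of $\zeta_0$ within $T$ would increase the rank. This is Flanders' argument [16].

The form $\Gamma$ is $A$-invariant because of its support. By Lemma A.3, it vanishes on a product of invariant subspaces of codimensions at most $3d$, $3\nu$ and $3\nu$. An invariant subspace of codimension $c$ contains all but at most $c$ isotypic components. It therefore contains all but at most $mc$ basis vectors. The omitted basis vectors give $C'$ and the lines. ∎

The next lemma is the main step. Put $b=6mq$ and $r_0=b(q+1)$.

**Lemma C.2.** *There is a constant $c\ge1$, depending only on $m$, with the following property. Let $J,K\subset I$. Suppose that $r_0$ of the matrices $M_\ell$ have rank at most $\nu$ on $J\times K$. Then the active cells of $J\times K$ can be covered by at most $cL^{q+1}\nu$ lines.*

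*Proof.* For this proof, renumber these filters as $1,\dots,r_0$, and restrict all matrices to $J\times K$. We repeatedly use that rank is submultiplicative under entrywise products.

The *height* of a cell is
$$h_p(C,s)=\operatorname{trdeg}_{F(C,s)}F(C,s)(R_p)\in\{0,\dots,q\}.$$
It can only increase when $C$ shrinks or $s$ decreases. By Lemma A.1(a), it is the dimension of $\{\partial R_p:\partial\in\operatorname{Der}(F(C,s))\}$.

A *mask* for a set $P$ of active cells is a matrix that is nonzero on $P$ and zero on all other active cells. We may delete lines from $P$ without increasing the rank of its mask, by setting those lines to zero.

*Step 1: masks detect height.* Fix $C$, $s$ and $0\le h\le q$. Given $\partial_1,\dots,\partial_h\in\operatorname{Der}(F(C,s))$ and linear forms $f_1,\dots,f_h$ on $\mathbb C^q$, put
$$D(p)=\det\big[f_u(\partial_vR_p)\big]_{u,v=1}^h,$$
with $D=1$ if $h=0$.

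If $h_p(C,s)<h$, then $D(p)=0$. Otherwise, $D(p)$ is a nonzero polynomial in the forms $f_u$ and the tuples $(\partial_vx_i)_{i\in I}$, which range over finite-dimensional vector spaces. There are finitely many cells, so one choice makes
$$D(p)\ne0\iff h_p(C,s)\ge h$$
for all $p$ at once.

For any derivation $\partial$, the matrix $p\mapsto f_u(\partial R_p)$ has rank at most $2q$. Expanding the determinant shows that $D$ has rank at most $B:=q!\,(2q)^q$.

*Step 2: constant height halves the colors.* Let $P$ have a mask $\Lambda$ of rank at most $\mu$, and let all colors of its cells lie in $C$. Suppose that
$$h_p(C,s-1)=h_p(C,s)=h\quad(p\in P),\qquad\operatorname{def}\big(a^s\mid F(C,s-1)\big)\le\frac{|C|}{6m}.\tag{6}$$
Put $c_0=12m(q+1)B$. We claim that, after deleting at most $c_0\mu\nu$ lines, all colors of the remaining cells of $P$ lie in a set $C'\subset C$ with $|C'|\le|C|/2$.

Fix $\partial_1,\dots,\partial_h$, the forms $f_u$ and the matrix $D$ from Step 1. Let $\partial_0\in\operatorname{Der}(F(C,s-1))$ be arbitrary. Consider the $h\times(h+1)$ matrix $[f_u(\partial_vR_p)]$ with columns $v=0,\dots,h$. Let $D_v(p)$ be $(-1)^v$ times its minor omitting column $v$. Each matrix $D_v$ has rank at most $B$, and $D_0=D$ does not depend on $\partial_0$.

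For $p\in P$, the vectors $\partial_0R_p,\dots,\partial_hR_p$ lie in a space of dimension $h$, by (6). The map $(f_1,\dots,f_h)$ is injective on that space, because $D(p)\neq0$. Cramer's rule therefore gives
$$\sum_{v=0}^hD_v(p)\,\partial_vR_p=0\qquad(p\in P).\tag{7}$$

Every $\partial_v$ annihilates $x_i$ for $i\in C$. Differentiating (4) at $p\in P$ thus yields
$$\partial_vM_s(p)=\sum_{i\in C}(\partial_va_i^s)\,\Delta_{ip}+\sum_{i\text{ a color of }p}a_i^s\,x_i^\top\partial_vR_p.$$
The first sum vanishes for $v\ge1$, and (7) eliminates the second. We obtain
$$\sum_{v=0}^h\Lambda(p)D_v(p)\,\partial_vM_s(p)=\sum_{i\in C}(\partial_0a_i^s)\,\Lambda(p)D(p)\Delta_{ip}.\tag{8}$$
This identity holds on all of $J\times K$. Both sides vanish on inactive cells, and $\Lambda$ vanishes on active cells outside $P$.

By Lemma A.1(d), the left side of (8) has rank at most $2(q+1)B\mu\nu$. As $\partial_0$ varies, $(\partial_0a_i^s)_{i\in C}$ fills a subspace of codimension at most $|C|/(6m)$. The tensor $\Gamma_{ip}=\Lambda(p)D(p)\Delta_{ip}$ does not depend on $\partial_0$. It is nonzero exactly when $p\in P$ and $i$ is a color of $p$. Lemma C.1 now proves the claim.

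*Step 3: induction.* Put $s_h=b(q+1-h)$. Define $Z(q+1,\lambda)=Z(h,0)=0$ and
$$Z(h,\lambda)=B\,Z(h+1,\lambda)+c_0+Z(h,\lambda-1).$$
Then $Z(h,\lambda)=\mathcal O_m(\lambda^{q+1-h})$. We prove the following statement by downward induction on $h$ and, for each $h$, upward induction on $\lambda$.

> Let $P$ have a mask of rank at most $\mu$. Suppose all colors of its cells lie in a set $C$ with $|C|<2^\lambda$, and $h_p(C,s_h)\ge h$ on $P$. Then $P$ is covered by at most $Z(h,\lambda)\mu\nu$ lines.

If $h=q+1$ or $\lambda=0$, then $P$ is empty. Otherwise, let
$$P^+=\{p\in P:h_p(C,s_{h+1})\ge h+1\}.$$
This set is empty if $h=q$, and otherwise has a mask of rank at most $B\mu$ by Step 1. By induction on $h$, it is covered by at most $B\,Z(h+1,\lambda)\mu\nu$ lines. Delete these lines.

By monotonicity of heights, the remaining cells satisfy $h_p(C,s)=h$ for all $s_{h+1}\le s\le s_h$. By (5), one of the $b$ values $s_{h+1}<s\le s_h$ has
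$$\operatorname{def}\big(a^s\mid F(C,s-1)\big)\le q|C|/b=|C|/(6m).$$
So (6) holds, and we delete the at most $c_0\mu\nu$ lines given by Step 2.

The cells still remaining have their colors in a set $C'\subset C$ with $|C'|<2^{\lambda-1}$. They satisfy $h_p(C',s_h)\ge h$, and they have a mask of rank at most $\mu$. By induction on $\lambda$, at most $Z(h,\lambda-1)\mu\nu$ further lines cover them. This proves the statement.

The lemma is the case $h=0$, $C=I$, $\lambda=L$, with the all-ones mask. ∎

### C.3 Proof of Theorem 4.2

Let $n_b=\lceil8qcL^{q+1}\rceil$. We use $r_0n_b=\mathcal O_m(\log^{2m+1}n)$ filters, divided into $n_b$ batches of size $r_0$. Suppose that $\Delta\ne0$. Let $I_0$ be the set of indices that occur in active triples, and let $t=|I_0|\ge1$.

For $k\in I_0$, define $Q_k^\ell\in\mathbb C^q$ by
$$(Q_k^\ell)^\sigma=\sum_{(i,j):\,(i,j,k)\text{ active}}a_i^\ell a_j^\ell\,x_i^\sigma x_j^\sigma.$$
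Equation (2) says that $x_k^\top Q_k^\ell=0$ for all $\ell$. Call $\ell$ *new for $k$* if $Q_k^\ell$ is not in the span of $Q_k^1,\dots,Q_k^{\ell-1}$. At most $q$ values of $\ell$ are new for each $k$.

For $K\subset I_0$, let $N(K)$ be the set of $j$ such that $(j,k)$ is active for some $k\in K$.

**Claim.** *Every $K\subset I_0$ has a subset $K'$ with*
$$|N(K')|\le\frac{|N(K)|}4,\qquad|K\setminus K'|\le\frac t{4L}+\frac{|N(K)|}4.$$

To prove the claim, put $J=N(K)$ and $\kappa_\ell=\operatorname{def}(a^\ell\mid F(J,\ell-1))$. Let $k\in K$. By symmetry of $\Delta$, both indices $i$ and $j$ in the sum defining $Q_k^\ell$ lie in $J$. The span of $Q_k^1,\dots,Q_k^{\ell-1}$ is therefore cut out by linear equations over $F(J,\ell-1)$.

If $\ell$ is not new for $k$, this span contains $Q_k^\ell$. It then contains $\partial Q_k^\ell$ for every $\partial\in\operatorname{Der}(F(J,\ell-1))$. Since $x_k^\top$ annihilates the span,
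$$0=x_k^\top\partial Q_k^\ell=2\sum_{j\in J}(\partial a_j^\ell)\,M_\ell(j,k).$$
By Lemma A.1(a), $M_\ell$ has rank at most $\kappa_\ell$ on $J\times\{k\in K:\ell\text{ is not new for }k\}$.

By (5), $\sum_\ell\kappa_\ell\le q|J|$. There are also at most $qt$ pairs $(k,\ell)$ with $\ell$ new for $k$. Each of the following two conditions thus fails for fewer than half of the batches, so some batch satisfies both:

- every $\ell$ in the batch has $\kappa_\ell\le2q|J|/n_b$;
- at most $2qt/n_b\le t/(4L)$ indices $k\in K$ have a new $\ell$ in the batch.

Remove these indices $k$ from $K$. By Lemma C.2, the active cells in the remaining columns are covered by at most
$$cL^{q+1}\cdot2q|J|/n_b\le|J|/4$$
lines. Remove the columns of this cover as well, and call the result $K'$. Every element of $N(K')$ indexes a row of the cover. This proves the claim.

Start from $K=I_0$, for which $N(K)=I_0$, and apply the claim $L$ times. The final set has $|N(K)|\le t/4^L<1$. It must then be empty, since every index in $I_0$ occurs in an active cell. But the number of indices removed is at most
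$$L\cdot\frac t{4L}+\sum_{u\ge1}\frac t{4^u}=\frac t4+\frac t3<t.$$
This contradiction shows that $\Delta=0$. ∎

## Appendix D. Completeness: all finite groups

We prove Theorem 4.3. We use the splitting theorem of Lovitz and Petrov [17, Theorem 4 of the arXiv version], in the following form. Suppose that at least two nonzero product tensors $u_i\otimes v_i\otimes w_i$ form a connected matroid, and that their three factors span spaces of dimensions $d_1,d_2,d_3$. Then the tensors span a space of dimension at least $d_1+d_2+d_3-2$.

**Lemma D.1.** *Let $\xi_1,\dots,\xi_N$ be nonzero, pairwise nonproportional vectors. Suppose $\sum_ic_i\xi_i^{\otimes3}=0$ with all $c_i\neq0$. Then the $\xi_i$ span a space of dimension at most $2N/5$.*

*Proof.* Split the tensors $\xi_i^{\otimes3}$ into the connected components of their matroid. The relation restricts to each component. A component with $N'$ elements is therefore dependent, and its vectors $\xi_i$ span a space of dimension $d\ge2$. The splitting theorem gives $N'-1\ge3d-2$, so $N'\ge5d/2$. Sum over the components. ∎

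*Proof of Theorem 4.3.* The hypothesis on the rank forces $r>30$. By Proposition 3.1, equation (2) holds. Put $\kappa_\ell=\operatorname{def}(\phi_\ell\mid\mathbb Q(\Theta,\Theta'))$, so that $\sum_\ell\kappa_\ell\le2n$. Apply Lemma A.4 to a filter with smallest $\kappa_\ell$. We obtain an invariant subspace $W$, of codimension at most $6n/r$, on which $\Delta$ vanishes.

*Step 1: the signals agree on $W$, up to a translation and a cube root of unity.* Consider the linear forms $\xi_g(w)=(X_\Theta w)(g)$ and $\eta_g(w)=(X_{\Theta'}w)(g)$ on $W$. They satisfy
$$\sum_g\xi_g^{\otimes3}=\sum_g\eta_g^{\otimes3}.\tag{9}$$
The $\xi_g$ span a space of dimension at least $\operatorname{rk}\Theta-6n/r>4n/5$. By (1), $G$ permutes them transitively. Hence they are all nonzero, and their proportionality classes have equal size. That size is one, because the span has dimension greater than $n/2$.

Suppose no $\eta_g$ is a nonzero multiple of any $\xi_h$. Merge proportional terms in (9) and drop zero terms. The result is a relation as in Lemma D.1, with at most $2n$ terms, that involves every $\xi_g$. The lemma bounds the dimension of their span by $4n/5$, a contradiction.

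So $\eta_{g_0}=\lambda\xi_{h_0}$ for some $g_0,h_0$ and some $\lambda\neq0$. By (1), $\eta_{g_0g}=\lambda\xi_{h_0g}$ for all $g$. After replacing $\Theta'$ by a translate, we have $\eta_g=\lambda\xi_g$ for all $g$. Lemma D.1 also shows that $\sum_g\xi_g^{\otimes3}\ne0$, so (9) gives $\lambda^3=1$.

Put $E=\lambda^{-1}\Theta'-\Theta$. Then $\Delta=\tau_{\Theta+E}-\tau_\Theta$. Since $X_E$ vanishes on $W$, we have $s:=\operatorname{rk}E\le6n/r$.

*Step 2: the remaining difference is zero.* Suppose $s\ge1$, and let $z_\ell$ be the number of zero entries of $X_E\phi_\ell$.

By (1), the column space of $X_E$ is invariant under right translations. The orthogonal projection $\Pi$ onto it therefore has constant diagonal $s/n$. Any $z$ rows of $X_E$ have the same rank as the corresponding rows of $\Pi$. This rank is at least the trace of the corresponding principal submatrix of $\Pi$, which is $sz/n$. Lemmas A.1(b), A.1(c) and A.2 now give
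$$\sum_\ell\frac{sz_\ell}n\le\sum_\ell\operatorname{def}(\phi_\ell\mid\mathbb Q(E))\le2s,\qquad\text{so}\qquad\sum_\ell z_\ell\le2n.$$

The matrix
$$\Delta(\phi_\ell,\cdot,\cdot)=X_{\Theta+E}^\top\operatorname{diag}(X_{\Theta+E}\phi_\ell)X_{\Theta+E}-X_\Theta^\top\operatorname{diag}(X_\Theta\phi_\ell)X_\Theta$$
differs from $X_\Theta^\top\operatorname{diag}(X_E\phi_\ell)X_\Theta$ by a matrix of rank at most $2s$. Since $(n-\operatorname{rk}\Theta)+s<n/5$, Lemma A.4 yields
$$\kappa_\ell\ge n-z_\ell-2(n-\operatorname{rk}\Theta)-2s>\tfrac35n-z_\ell.$$
Summing over $\ell$ gives $2n>\frac35rn-2n$. Hence $r<7$, a contradiction.

Therefore $E=0$ and $\Theta'=\lambda\Theta$. Both signals are real and nonzero, so $\lambda=1$. ∎

## Appendix E. Losslessness: all finite groups

*Proof of Theorem 4.4.* Suppose that (2) holds and $\Delta\neq0$. The radical $R=\{v:\Delta(v,\cdot,\cdot)=0\}$ is an invariant subspace. Let $t\geq1$ be its codimension, and let $\Pi$ be an equivariant projection with kernel $R$.

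By (1), $X_{\Pi^\top\Theta}=X_\Theta\Pi$, and similarly for $\Theta'$. Since $\Delta(u,v,w)=\Delta(\Pi u,\Pi v,\Pi w)$, we get
$$\Delta=\tau_{\Pi^\top\Theta'}-\tau_{\Pi^\top\Theta}.$$
Both $\Pi^\top\Theta$ and $\Pi^\top\Theta'$ have spectral rank at most $t$. By Lemma A.2, the coefficients of $\Delta$ lie in a field $F$ of transcendence degree at most $4t$. By Lemma A.1(c), some filter $\phi$ has $\kappa:=\operatorname{def}(\phi\mid F)\le4t/r$.

Take $W$ from Lemma A.4, of codimension $d\le3\kappa$. The translates of the generic vector $\phi$ span $V$, so we can choose $g_1,\dots,g_d$ with
$$V=W+\operatorname{span}(g_1\cdot\phi,\dots,g_d\cdot\phi).$$
By invariance, each matrix $\Delta(g_i\cdot\phi,\cdot,\cdot)$ has rank at most $\kappa$.

Let $w\in W$ lie in the kernels of all these matrices. Then $\Delta(w,u,v)=0$ when $u$ or $v$ is some $g_i\cdot\phi$, and also when $u,v\in W$. Hence $w\in R$. Counting codimensions gives
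$$t\le d+d\kappa\le3\kappa(1+\kappa)\le6\kappa^2\le\frac{96\,t^2}{r^2}.$$
Thus $r^2\le96t\le96n$, which contradicts $r\ge10\sqrt n$. So $\Delta=0$, and Proposition 3.1 completes the proof. ∎
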